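# Subspace Embeddings for the L1-norm with Few Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $k(d,D)$ be the least $k$ such that every $d$-dimensional subspace of $\ell_1^n$, for every $n$, embeds linearly into $\ell_1^k$ with distortion $D$. The map may depend on the subspace. We show there are absolute constants $c,C>0$ such that for $2\le D\le c\,d^{1/250}$,
$$d+c\,\frac dD\;\le\;k(d,D)\;\le\;d+C\,\frac{d\log^3D}{D}.$$
The upper bound only selects and rescales coordinates, while the lower bound holds for all maps. Thus Euclidean space, for which $O(d\log D/D^2)$ extra dimensions suffice, is far from the hardest subspace. For every $1\le t\le d$ we also give a randomized polynomial time algorithm that selects $d+t$ coordinates with distortion $O((d/t)\log^4d)$. We apply these results to least absolute deviation regression from $d+t$ responses, and to summaries for $\ell_1$-norm hyperplane fitting.

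**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** regression, row selection, subspace embedding, zonotopes

## 1. INTRODUCTION

A subspace embedding replaces a tall matrix by a short one while approximately preserving the norm of every vector in its column space. For the $\ell_1$-norm, such embeddings underlie algorithms for robust regression and hyperplane fitting [6, 25]. They include cut sparsifiers as a special case, and they are equivalent to approximating a zonotope by one with few generators [4].

Sohler and Woodruff [25] ask how large $k$ must be for a $d$-dimensional subspace of $\ell_1^n$ to embed into $\ell_1^k$ with a prescribed distortion $D$. They obtain $k,D=O(d\log d)$ with a map that is oblivious to the subspace. Oblivious maps cannot do much better: for large $n$ and $k=\mathrm{poly}(d)$ they have $D=\Omega(d/\log^2d)$ [28]. If the map may depend on the subspace, then $O(d\log d)$ dimensions suffice for constant distortion [27, 6], and Reis and Rothvoss [24] recently reduced this to $O(d)$. See [17] for lower bounds when $D$ is close to $1$.

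Since $k\ge d$, these results do not tell us what a larger distortion buys. For $D\ge2$ the question is about the number $k-d$ of extra dimensions. The classical case is $\ell_2^d$. By theorems of Kashin [16] and Garnaev and Gluskin [10], it embeds into $\ell_1^{d+t}$ with distortion $O(\sqrt{(d/t)\log(2d/t)})$, so $O(d\log D/D^2)$ extra dimensions suffice. The spaces $\ell_p^d$, $1<p<2$, are treated in [19, 15, 8]. For incidence matrices of graphs, ultrasparsifiers [26] give distortion $(d/t)\,\mathrm{polylog}(d)$ with $d+t$ rows.

The closest earlier result for general subspaces is due to Johnson and Schechtman [15]. They show that a subspace of $\ell_1^n$ can be restricted to $(1+\varepsilon)d$ coordinates with distortion depending only on $\varepsilon$ and $n/d$. Together with [24], this implies that the fraction of extra dimensions tends to zero as $D$ grows. To our knowledge the rate was unknown, and no subspace was known to have a worse rate than $\ell_2^d$.

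### 1.1 Our Contributions

**The number of extra dimensions.** We show that the rate is $1/D$, up to a factor $\log^3D$, whenever $2\le D\le c\,d^{1/250}$ (Theorem 17). This covers every fixed $D\ge2$ once $d$ is large. The gap between our two bounds does not depend on $d$ or $n$.

**Embeddings with $d+t$ rows.** For every $1\le t\le d$, every $d$-dimensional subspace has an embedding of distortion $O((d/t)\log^3(2d/t))$ that keeps and rescales $d+t$ coordinates. This bound is existential and uses [24]. In randomized polynomial time we achieve $O((d/t)\log^4d)$. The algorithm has three steps:

1. Sample rows by Lewis weights.
2. Find about $d$ pivot rows by local search on a regularized determinant.
3. Add a small uniform sample of the rows from step 1.

**A lower bound for all maps.** For $d^{1-1/250}\le t\le d$ we construct a subspace on which every map into $\ell_1^{d+t}$ has distortion $\Omega(d/t)$. Such a bound is easy for maps that select coordinates. The difficulty is that a general map can rotate the subspace, which is how $\ell_2^d$ gains a square root. Our subspace has two overlapping families of sparse vectors, and together they force the rows of any embedding to be close to sparse vectors.

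Some restriction on $t$ is necessary, since every $d$-dimensional normed space embeds into $\ell_1^d$ with distortion $O(d^{5/6})$ [11]; see [9] for recent progress. We have not optimized the exponent $1/250$. We do not determine the optimal distortion for smaller $t$, or the correct power of the logarithm.

**Regression and hyperplane fitting.** For $1\le t\le d$, we obtain with constant probability an $O((d/t)\log^4d)$-approximation for $\ell_1$-regression after reading $d+t$ responses. The algorithms of [5, 21] are more accurate but read on the order of $d\log d$ responses. For $D$ in the range above, we also determine, up to the factor $\log^3D$, how many points beyond $d$ are needed to preserve the costs of all hyperplanes through the origin.

### 1.2 Roadmap

Section 2 collects known tools. Section 3 constructs the embeddings and Section 4 proves the lower bound. Sections 5 and 6 contain the applications.

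## 2. PRELIMINARIES

We write $y_S$ for the restriction of a vector $y$ to the coordinates in $S$. For a matrix $A$, we write $A_{i*}$ and $A_{*j}$ for its rows and columns, $\|A\|$ for its spectral norm, $\|A\|_F$ for its Frobenius norm, and $\|A\|_1$ for its entrywise $\ell_1$-norm. The orthogonal projection onto a subspace $V$ is $P_V$. Logarithms are to base 2, and $d\ge2$. The letters $c,C$ and the $O$-notation denote absolute constants.

**DEFINITION 1 (DISTORTION).** *A linear map $R$ from a subspace $L\subseteq\ell_1^n$ to $\ell_1^k$ has distortion at most $D$ if, after scaling $R$, we have $\|y\|_1/D\le\|Ry\|_1\le\|y\|_1$ for all $y\in L$. It is a* selection *if it is given by a matrix with at most one non-zero entry per row.*

**THEOREM 2.** *([24]) Every $d$-dimensional subspace of $\ell_1^n$ has a selection with $O(d)$ rows and distortion at most $2$.*

**THEOREM 3.** *([6]) Given an $n\times d$ matrix $A$ of rank $d$, one can sample a selection $R_1$ with $O(d\log d)$ rows in $(\mathrm{nnz}(A)+\mathrm{poly}(d))\,\mathrm{polylog}(n)$ arithmetic operations, such that $\mathbf E\|R_1v\|_1\le\|v\|_1$ for each fixed $v\in\mathbb R^n$, and with probability at least $99/100$, $\frac12\|Ax\|_1\le\|R_1Ax\|_1\le2\|Ax\|_1$ for all $x$.*

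**THEOREM 4.** *(Little Grothendieck theorem, see [23]) Let $R$ be a linear map from a Euclidean space to $\mathbb R^k$ with $\|Rx\|_1\le K\|x\|_2$ for all $x$. There are $\mu_r\ge0$ with sum $1$ such that $\|R^Tu\|_2^2\le\frac\pi2K^2\sum_r\mu_ru_r^2$ for all $u$.*

We also use Gaussian concentration [3]. A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$, and it deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$.

Put $\kappa=10^{-5}$. We call a subspace $V\subseteq\mathbb R^s$ *spread* if
$$\|u\|_2/25\le\|P_Vu\|_2\le\|u\|_2/5$$
for all $u$ with at most $\kappa s$ non-zero entries. The second inequality says that $\|v_T\|_2\le\|v\|_2/5$ whenever $v\in V$ and $|T|\le\kappa s$.

**LEMMA 5.** *Let $s$ be a sufficiently large multiple of $100$, and let $G$ be an $s\times(s/100)$ standard Gaussian matrix. With probability at least $9/10$, the singular values of $G/\sqrt s$ lie in $[1/2,2]$ and the column space of $G$ is spread.*

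PROOF. For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [7]. So with high probability those of $G/\sqrt s$ lie in $[0.8,1.2]$. Those of a fixed set of $\lfloor\kappa s\rfloor$ rows of $G/\sqrt s$ lie in $[0.05,0.15]$, except with probability $2e^{-0.0008s}$. There are at most $(e/\kappa)^{\kappa s}\le e^{0.0002s}$ such sets. The claim follows because the projection of $u$ onto the column space has norm $\|(G^TG)^{-1/2}G^Tu\|_2$. □

## 3. EMBEDDINGS OF SUBSPACES OF L1 WITH d + t ROWS

We first treat subspaces whose ambient dimension is not much larger than $d$. No rescaling is needed here.

**THEOREM 6 (COORDINATE SELECTION).** *Let $L$ be the column space of an $n\times d$ matrix $A$ of rank $d$, and let $1\le t\le n$. There is a set $S\subseteq[n]$ with $|S|\le d+t$ such that for all $y\in L$,*
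$$\|y\|_1\le C\,\frac nt\,\log^3\Big(\frac{2n}t\Big)\,\|y_S\|_1 .$$
*With $\log^3(2n)$ in place of $\log^3(2n/t)$, such a set can be found in $\mathrm{poly}(n)$ arithmetic operations with probability at least $97/100$.*

PROOF. We first boost the weights of about $d$ rows so that every leverage score is close to $0$ or $1$. The other coordinates of $y$ can then be recovered through a matrix with short, flat columns. This limits the number of ways in which they can be large, so a sparse random sample detects all of them.

The first step is a regularized form of the local volume maximization of [13]. Fix $0<\varepsilon\le1/10$.

**LEMMA 7 (PIVOT ROWS).** *In $\mathrm{poly}(n,\log(1/\varepsilon))$ operations one can find a set $I\subseteq[n]$ with $|I|\le d+2\varepsilon n$ for which there is an $n\times n$ matrix $Q$ such that:*

1. *$\|Q\|\le1$, $\|Q_{*i}\|_2^2\le2\varepsilon$ and $|Q_{ji}|\le2\varepsilon$ for all $i,j$.*
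2. *If $y\in L$, and $z$ equals $y/\varepsilon$ on $I$ and $y$ elsewhere, then $Qz$ equals $0$ on $I$ and $y$ elsewhere.*

PROOF. Let $W_I$ be diagonal with entries $\varepsilon^{-2}$ on $I$ and $1$ elsewhere. Put
$$F(I)=\varepsilon^{|I|}\det(A^TW_IA).$$
Add, delete or swap an index as long as this more than doubles $F$. Since $F(I)/\det(A^TA)\in[\varepsilon^n,\varepsilon^{-2d}]$, the search stops after $O(n\log(1/\varepsilon))$ steps.

Let $\Pi$ be the orthogonal projection onto $W_I^{1/2}L$, and put $\alpha=1-\varepsilon^2$ and $\beta=\varepsilon^{-2}-1$. For $i\in I$ and $j\notin I$, the three moves multiply $F$ by
$$\varepsilon(1+\beta\Pi_{jj}),\qquad \varepsilon^{-1}(1-\alpha\Pi_{ii}),\qquad(1-\alpha\Pi_{ii})(1+\beta\Pi_{jj})+\alpha\beta\,\Pi_{ji}^2 .$$
Each factor is at most $2$. Hence $\Pi_{jj}\le2\varepsilon$, $1-\Pi_{ii}\le2\varepsilon$ and $|\Pi_{ji}|\le2\varepsilon$. As $\mathrm{tr}\,\Pi=d$, we get $|I|\le d+2\varepsilon n$.

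Let $Q$ be $\Pi$ with the rows in $I$ set to zero. Part 2 holds because $\Pi z=z$. A column $j\notin I$ of $Q$ has squared norm at most $\Pi_{jj}$, and its entry in a row $j'\notin I$ has absolute value at most $\sqrt{\Pi_{jj}\Pi_{j'j'}}\le2\varepsilon$. A column $i\in I$ has squared norm at most $\Pi_{ii}-\Pi_{ii}^2\le2\varepsilon$. This gives part 1. □

The next lemma combines Maurey's random rounding [22], a description length union bound [2], and an exhaustion argument in the style of Nikishin [20]. The last of these avoids a dependence on $\log n$.

**LEMMA 8 (SAMPLING).** *There is a constant $C_0\ge96$ with the following property. Let $Q$ satisfy part 1 of Lemma 7. Let $0<\delta\le\varepsilon^2$ and $\lambda=\ln(1/\delta)$, and suppose $p:=C_0\lambda^3\varepsilon\le1$. Put each index into $J$ independently with probability $p$. Then with probability at least $98/100$ there is a set $B$ with $|B|\le\delta n/\varepsilon$ such that for all $z\in\mathbb R^n$,*
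$$\|(Qz)_{[n]\setminus B}\|_1\le\tfrac12\|z\|_1+\tfrac{48}p\|(Qz)_J\|_1 .$$

PROOF. *Two events.* Call $i$ *exceptional* if $\sum_{j\in J}Q_{ji}^2>12p\varepsilon$. Divided by $4\varepsilon^2$, this is a sum of independent variables in $[0,1]$ with mean at most $p/(2\varepsilon)$. By a Chernoff bound, $i$ is exceptional with probability at most $2^{-3p/\varepsilon}\le\delta$. So with probability at least $99/100$ there are at most $100\delta n$ exceptional indices.

For $a\in\mathbb Z^n$ define
$$T(a)=\{j:|(Qa)_j|\ge2\},\qquad\mathrm{len}(a)=\sum_{i:\,a_i\ne0}(2\lambda+2\ln|a_i|).$$
Then $\sum_{a\ne0}e^{-\mathrm{len}(a)}\le\delta(1+4\delta)^n\le\delta e^{4\delta n}$. For a fixed set $T$ we have $\mathbf E\,e^{-|T\cap J|}\le e^{-p|T|/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta\ge99/100$,
$$\tfrac p2|T(a)|\le|T(a)\cap J|+\mathrm{len}(a)+4\delta n\qquad\text{for all }a\in\mathbb Z^n.\tag{1}$$
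Fix $J$ for which both events hold.

*Counting large coordinates.* Let $\nu(z)=|\{j:|(Qz)_j|\ge3\}|$ and $q(v)=\|Qv\|_2^2+p^{-1}\|(Qv)_J\|_2^2$. An index counted by $\nu(z)$ lies in $T(a)$ or has $|(Q(z-a))_j|\ge1$. An index in $T(a)$ has $|(Qz)_j|\ge1$ or $|(Q(z-a))_j|\ge1$. So (1) gives, for all $z$ and $a$,
$$\nu(z)\le\frac2p\sum_{j\in J}\min\{1,(Qz)_j^2\}+2\Big(q(z-a)+\frac{\mathrm{len}(a)}p\Big)+\frac{8\delta n}p.\tag{2}$$

Let $\Delta=\lceil\sqrt{\lambda/(p\varepsilon)}\,\rceil$. Then $\varepsilon\Delta^2\le4\lambda/p$ and $\ln\Delta\le\lambda$. Put
$$u_i=|z_i|/\Delta,\qquad\psi(u)=\min\{\Delta^2u^2,\;u,\;\sqrt u\}.$$
We choose $a$ at random with independent coordinates, so that
$$\mathbf E\,q(z-a)=q(z-\mathbf Ea)+\sum_i\mathrm{Var}(a_i)\,q(e_i).$$
There are three kinds of indices. We bound the contribution of each to $\mathbf E[q(z-a)+\mathrm{len}(a)/p]$.

- If $i$ is not exceptional and $u_i<\Delta^{-2}$, set $a_i=0$. Only these coordinates are biased. Since $q(v)\le(2/p)\|v\|_2^2$, each contributes at most $(2/p)z_i^2=(2/p)\psi(u_i)$.
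- If $i$ is not exceptional and $u_i\ge\Delta^{-2}$, round $z_i$ without bias to a neighboring multiple of $\Delta$. The variance is at most $\Delta^2\min\{u_i,1\}$, and $q(e_i)\le14\varepsilon$. The expected length is at most $\min\{u_i,1\}(4\lambda+2\ln(1+u_i))$. The contribution is $O(\lambda\psi(u_i)/p)$.
- If $i$ is exceptional, round $z_i$ without bias to a neighboring integer. The variance is at most $1$, $q(e_i)\le3$, and the length is at most $4\lambda+2\ln(1+u_i)$. The contribution is $O((\lambda+\psi(u_i))/p)$.

Taking expectations in (2), we obtain $\nu(z)\le\Psi(z)+b$ for all $z$, where
$$\Psi(z)=\frac2p\sum_{j\in J}\min\{1,(Qz)_j^2\}+\frac{C_1\lambda}p\sum_i\psi\Big(\frac{|z_i|}\Delta\Big),\qquad b=\frac{C_1\lambda\delta n}p .$$
The constant $C_1$ does not depend on $C_0$. For large $C_0$ we have $b\le\delta n/(4\varepsilon)$.

*Removing the additive term.* Each summand of $\Psi$ has the form $\phi(l(z)^2)$, with $l$ linear and $\phi$ concave, non-negative and zero at zero. Such a $\phi$ is subadditive. By Jensen's inequality, independent random signs give
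$$\mathbf E\,\Psi\Big(\sum_s\pm z^s\Big)\le\sum_s\Psi(z^s).$$

Start with $B=\emptyset$. While some $z$ has more than $4\Psi(z)$ indices $j\notin B$ with $|(Qz)_j|\ge3$, add those indices to $B$. Let $z^1,z^2,\dots$ be the vectors used. The final set satisfies $\sum_s\Psi(z^s)\le|B|/4$. Each $j\in B$ is counted by $\nu(\sum_s\pm z^s)$ with probability at least $1/2$, as one sees by fixing all signs except that of the vector which added $j$. Hence $|B|/2\le|B|/4+b$, so $|B|\le\delta n/\varepsilon$. By the stopping rule,
$$|\{j\notin B:|(Qz)_j|\ge3\}|\le4\Psi(z)\qquad\text{for all }z.$$

*Integration.* Apply this to $z/\theta$ and integrate over $\theta>0$. We have $\int_0^\infty\min\{1,u^2\}u^{-2}du=2$ and $\int_0^\infty\psi(u)u^{-2}du=3+2\ln\Delta\le3\lambda$. Therefore
$$\|(Qz)_{[n]\setminus B}\|_1\le\frac{48}p\|(Qz)_J\|_1+\frac{36C_1\lambda^2}{p\Delta}\|z\|_1 .$$
Since $\lambda^2/(p\Delta)\le\sqrt{\lambda^3\varepsilon/p}=C_0^{-1/2}$, the last coefficient is at most $1/2$ for large $C_0$. □

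We now put $S=I\cup J\cup B$. For $y\in L$, apply Lemma 8 to the vector $z$ of Lemma 7. This gives
$$\|y_{[n]\setminus I}\|_1\le\|y_B\|_1+\tfrac12\big(\|y_{[n]\setminus I}\|_1+\varepsilon^{-1}\|y_I\|_1\big)+\tfrac{48}p\|y_J\|_1 .$$
Rearranging and using $p\ge96\varepsilon$, we get $\|y\|_1\le(4/\varepsilon)\|y_S\|_1$. With probability at least $99/100$ we also have $|J|\le100pn$, and then $|S|\le d+103pn$.

For the first claim take $\varepsilon=c(t/n)/\log^3(2n/t)$ and $\delta=\varepsilon^2$. For the second take $\varepsilon=c(t/n)/\log^3(2n)$ and $\delta=\varepsilon^2/n$. In both cases $103pn\le t$ if $c$ is small enough. In the second case $|B|<1$, so $S=I\cup J$, which we can compute. □

**THEOREM 9 (EMBEDDINGS WITH $d+t$ ROWS).** *Let $A$ be an $n\times d$ matrix of rank $d$ and let $1\le t\le d$.*

*(a) The column space of $A$ has a selection with at most $d+t$ rows and distortion $O((d/t)\log^3(2d/t))$.*

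*(b) With probability at least $96/100$, a selection with at most $d+t$ rows and distortion $O((d/t)\log^4d)$ can be found in $(\mathrm{nnz}(A)+\mathrm{poly}(d))\,\mathrm{polylog}(n)$ arithmetic operations.*

PROOF. Apply Theorem 2 for (a) and Theorem 3 for (b). If more than $d+t$ rows remain, apply Theorem 6 to them. □

Among selections, the factor $d/t$ is necessary for every $t$, by a folklore argument. Let $A$ be the signed incidence matrix of a bounded-degree expander [14] on $d+1$ vertices. Scale a selection of finite distortion so that it does not expand. Single-vertex cuts show that its weights are $O(1)$. The selected edges form a spanning tree together with at most $t$ other edges. Some tree edge has $\Omega(d)$ vertices on each side. The corresponding cut has selected weight $O(t)$ and true size $\Omega(d)$.

## 4. A LOWER BOUND FOR ARBITRARY EMBEDDINGS

We now remove the assumption that the map is a selection.

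**THEOREM 10 (LOWER BOUND).** *For all integers $d,t$ with $d^{1-1/250}\le t\le d$, there is a $d$-dimensional subspace of some $\ell_1^N$ on which every linear map into $\ell_1^{d+t}$ has distortion at least $c\,d/t$.*

The same bound holds for non-linear maps. A bi-Lipschitz map is differentiable at some point, and its derivative there has no larger distortion.

PROOF. Put $\varepsilon=t/d$ and $k=d+t$. By decreasing $c$, we may assume that $\varepsilon$ is below a small absolute constant. Note that $d\ge\varepsilon^{-250}$.

*The subspace.* Let $m$ be the least multiple of $100$ with $m\ge\varepsilon^{-32}$. Let $n$ be the largest multiple of $100$ with $d_0:=0.0199\,nm\le d$, and put $N=nm$. Then $d-d_0\le2m\le t$, and
$$N\ge\varepsilon^{-250},\qquad k\le N,\qquad k-d_0\le\varepsilon N .$$
Fix a spread subspace $V\subseteq\mathbb R^m$ of dimension $m/100$. Let $G$ be an $n\times h$ standard Gaussian matrix, where $h=n/100$, and let $U$ be its column space. Our subspace consists of $n\times m$ matrices with the entrywise $\ell_1$-norm:
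$$L=\{x:\text{all rows lie in }V\}+\{x:\text{all columns lie in }U\}.$$

Let $\mathcal H$ be the Euclidean space of pairs $(v,\beta)$, where $v$ is an $n\times m$ matrix with rows in $V$ and $\beta$ is an $h\times m$ matrix with rows in $V^\perp$. It has dimension $d_0$ and does not depend on $G$. Define
$$\Phi_G(v,\beta)=v+G\beta/\sqrt n .$$
If $G$ satisfies Lemma 5, then $\Phi_G$ maps $\mathcal H$ onto $L$ and has singular values in $[1/2,2]$. It suffices to prove the bound for maps $L\to\ell_1^k$, since we can enlarge $L$ to dimension $d$.

The plan follows Gluskin's method [12] of a union bound over operators. We approximate any embedding by a sparse matrix. There are few sparse matrices, so each behaves as though it were chosen independently of $G$. We then find a vector with constant-size entries whose image is essentially supported on $O(\varepsilon N)$ coordinates.

*Choosing $G$.* Consider all triples $(B,\Omega,Z)$ of the following form.

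- $B$ is a $k\times N$ matrix with $\|B\|\le26m$ and at most $Nm^2$ non-zero entries, all of them multiples of $m^{-2}$.
- $\Omega$ is a $k\times k$ diagonal matrix. Each diagonal entry is $\varepsilon^2$, or $\varepsilon^2+\rho^{-2}$ for some $\rho\in[N]$.
- $Z=Z_J$ is the space of vectors in $V^\perp$ supported on $J$, where $J\subseteq[m]$ and $|J|\ge(1-\kappa)m$. Thus $\dim Z\ge m/2$.

There are $\exp(O(Nm^2\log N))$ triples. Let $\Pi_Z(v,\beta)=(0,\beta P_Z)$. Let $P_B$ project onto the left singular vectors of $B$ with singular value above $40$. For a linear map $X:\mathcal H\to\mathbb R^k$, define
$$f(X)=\mathrm{tr}\big(\Pi_Z(X^T\Omega^{-1}X+\varepsilon^4I)^{-1}\big),\qquad g(X)=\mathrm{tr}\,(\Omega+\varepsilon^{-4}XX^T)^{-1}.$$
Write $\bar f$ and $\bar g$ for the expectations of $f(B\Phi_G)$ and $g(B\Phi_G)$ over $G$.

**LEMMA 11 (UNIFORM CONCENTRATION).** *The functions $f$ and $g$ are $\varepsilon^{-7}\sqrt N$-Lipschitz in the Frobenius norm. With probability at least $9/10$, all triples satisfy*
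$$|f(B\Phi_G)-\bar f|\le\varepsilon N,\qquad|g(B\Phi_G)-\bar g|\le\varepsilon N,$$
$$\|P_BB\Phi_G\|_F\ge\tfrac1{10}\|P_BB\|_F-2\varepsilon^8\sqrt N .$$

PROOF. Put $Y=\varepsilon^{-2}\Omega^{-1/2}X$, which is an $\varepsilon^{-3}$-Lipschitz function of $X$. Then
$$f=\varepsilon^{-4}\,\mathrm{tr}\big(\Pi_Z(I+Y^TY)^{-1}\big),\qquad g=\mathrm{tr}\big(\Omega^{-1}(I+YY^T)^{-1}\big).$$
The derivative of $S=(I+Y^TY)^{-1}$ in direction $E$ is $-S(Y^TE+E^TY)S$. Since $\|S\|\le1$ and $\|YS\|\le1/2$, the map $Y\mapsto S$ is $1$-Lipschitz. The same holds with $Y^T$ in place of $Y$. The first claim follows by Cauchy–Schwarz.

The map $G\mapsto B\Phi_G$ has Lipschitz constant at most $26m\sqrt{m/n}=26m^2/\sqrt N\le1$. Also,
$$\mathbf E\|P_BB\Phi_G\|_F^2\ge(h/n)\|P_BB\|_F^2 .$$
The variance bound now gives $\mathbf E\|P_BB\Phi_G\|_F\ge\frac1{10}\|P_BB\|_F-1$. By Gaussian concentration, each of the three inequalities fails for a fixed triple with probability at most $2\exp(-c\,\varepsilon^{16}N^2/m^4)$. A union bound succeeds when $N/\log N\ge C\varepsilon^{-16}m^6$. This holds because the right side is $O(\varepsilon^{-208})$. □

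**LEMMA 12 (LEAVE ONE OUT).** *Every triple satisfies*
$$\bar f\ge\frac{N^2/400}{\varepsilon^4N+1600\,\bar g+\varepsilon^{-2}\big(1600\,m+\|P_BB\|_F^2\big)} .$$

PROOF. For $a\in[h]$, let $X_a$ be the block of $B\Phi_G$ that acts on row $a$ of $\beta$. Thus $X_az=B(G_{*a}z^T)/\sqrt n$ for $z\in V^\perp$. Let $X_{-a}$ consist of all other blocks, and put
$$M_a=(\Omega+\varepsilon^{-4}X_{-a}X_{-a}^T)^{-1},\qquad H_a=\varepsilon^4I+X_a^TM_aX_a .$$
By the Schur complement and Woodbury formulas, the $a$-th diagonal block of the inverse in the definition of $f$ is $H_a^{-1}$. By Cauchy–Schwarz,
$$f(B\Phi_G)=\sum_a\mathrm{tr}(P_ZH_a^{-1})\ge\sum_a\frac{(m/2)^2}{\mathrm{tr}\,H_a}.$$

The matrix $M_a$ is independent of $G_{*a}$ and has norm at most $\varepsilon^{-2}$. Averaging over $G_{*a}$ gives
$$n\,\mathbf E\,\mathrm{tr}(X_a^TM_aX_a)\le\mathrm{tr}(M_aBB^T)\le1600\,\mathrm{tr}\,M_a+\varepsilon^{-2}\|P_BB\|_F^2 .$$
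Restoring the block $X_a$ decreases $M_a$ by a positive semidefinite matrix of rank at most $m$ and norm at most $\varepsilon^{-2}$. So $\mathrm{tr}\,M_a\le g(B\Phi_G)+\varepsilon^{-2}m$. Hence $n\,\mathbf E\,\mathrm{tr}\,H_a$ is at most the denominator in the statement. Jensen's inequality finishes the proof. □

From now on, fix $G$ satisfying Lemmas 5 and 11. Suppose that $R:L\to\mathbb R^k$ satisfies
$$\|x\|_1/D\le\|Rx\|_1\le\|x\|_1\qquad\text{for all }x\in L.$$
We may assume $D\le1/\varepsilon$. Apply Theorem 4 with $K=\sqrt N$, and let $\rho_r$ be the least positive integer with $\rho_r^2\ge\frac\pi2N\mu_r$. Put $R_0=\mathrm{diag}(\rho)^{-1}R$ and $X=R_0\Phi_G$. Then
$$\sum_r\rho_r^2\le6N,\qquad\|R_0x\|_2\le\|x\|_F,\qquad\|R_0x\|_1\le\|x\|_1,\qquad\|X\|\le2 .$$

**LEMMA 13 (EMBEDDINGS ARE NEARLY SPARSE).** *There is a matrix $B$ of the form above with $\|X-B\Phi_G\|_F=O(\varepsilon^8\sqrt N)$ and $\|P_BB\|_F=O(\varepsilon^8\sqrt N)$.*

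PROOF. Write $(R_0x)_r=\langle\tau_r,x\rangle$, where $\tau_r\in L$ and $\|\tau_r\|_F\le1$. Apply $\|R_0x\|_1\le\|x\|_1$ to $x=e_iv^T$ and to $x=ue_j^T$, where $v$ and $u$ are standard Gaussian vectors in $V$ and $U$. Taking expectations gives, for all $i$ and $j$,
$$\sum_r\|(\tau_rP_V)_{i*}\|_2\le m,\qquad\sum_r\|(P_U\tau_r)_{*j}\|_2\le n.\tag{3}$$

We first reconstruct $\tau_r$ from $\tau_rP_V$. Let $J_r$ index the $s=\lfloor\kappa m\rfloor$ longest columns of $P_U\tau_r$. Let $E_r$ be $P_U\tau_r$ with these columns set to zero. Each column of $E_r$ has norm at most $s^{-1/2}$, so (3) gives $\sum_r\|E_r\|_F^2\le N/\sqrt s$.

Since $V$ is spread, there is a matrix $D_r$ with $\|D_r\|\le25$ and $wP_VD_r=w$ for all row vectors $w$ supported on $J_r$. Put $K_r=P_V+P_VD_r(I-P_V)$. Then
$$\|K_r\|\le26,\qquad P_VK_r=K_r,\qquad K_rP_V=P_V,$$
and $wK_r=w$ for the same vectors $w$. It follows that $\tau_r(I-K_r)P_V=0$ and $P_U\tau_r(I-K_r)=E_r(I-K_r)$. So $\tau_r$ and $\tau_rK_r$, viewed as functionals on $L$, differ in Euclidean norm by at most $27\|E_r\|_F$.

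Next we make $\tau_rK_r=(\tau_rP_V)K_r$ sparse. Set its row $i$ to zero whenever $\|(\tau_rP_V)_{i*}\|_2<1/m$. By (3), the total squared error is at most $26^2N/m$, and each $i$ survives for at most $m^2$ values of $r$. At most $Nm^2$ non-zero entries remain. Round them toward zero to multiples of $m^{-2}$, with total squared error at most $N/m^2$.

The resulting matrices are the rows of $B$. Each has Frobenius norm at most $26$, so
$$\|Bx\|_2^2\le26^2\sum_r\ \sum_{i\text{ survives for }r}\|x_{i*}\|_2^2\le(26m)^2\|x\|_F^2 .$$
The three errors together give $\|X-B\Phi_G\|_F^2=O(N/\sqrt m)=O(\varepsilon^{16}N)$.

Finally, $\|P_BX\|_F\le2\sqrt{\mathrm{rank}\,P_B}\le\|P_BB\|_F/20$. Comparing this with the last inequality of Lemma 11 gives $\|P_BB\|_F=O(\varepsilon^8\sqrt N)$. □

We next choose the coordinates on which the image of our vector may be large. For $H\subseteq[k]$, let $\Omega_H$ have diagonal entries $\omega_r=\varepsilon^2+\rho_r^{-2}$ for $r\in H$ and $\omega_r=\varepsilon^2$ otherwise.

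**LEMMA 14 (FEW FREE COORDINATES).** *There is a set $H$ with $|H|=O(\varepsilon N)$ such that $g(X)\le6N$ for $\Omega=\Omega_H$.*

PROOF. Choose $H$ to maximize $2^{-|H|}\det(\Omega_H+\varepsilon^{-4}XX^T)$. Put $\Omega=\Omega_H$ and $M=(\Omega+\varepsilon^{-4}XX^T)^{-1}$. If $r\notin H$, comparison with $H\cup\{r\}$ gives $M_{rr}\le\rho_r^2$. If $r\in H$, then $M_{rr}\le1/\omega_r\le\rho_r^2$. Hence $g(X)\le6N$.

For $r\in H$, comparison with $H\setminus\{r\}$ gives $M_{rr}\ge\rho_r^2/2$, so $\omega_rM_{rr}\ge1/2$. The quantity $\mathrm{tr}(\Omega M)=k-\varepsilon^{-4}\mathrm{tr}(XX^TM)$ increases with $\Omega$, and $\Omega\preceq2I$. Therefore
$$|H|/2\le\mathrm{tr}(\Omega M)\le2\,\mathrm{tr}\,(2I+\varepsilon^{-4}XX^T)^{-1}.\tag{4}$$

Suppose that $R_0$ has spectral norm at most $\sigma$ on a subspace of $L$ of dimension $s\ge\varepsilon N$. Let $x$ be a standard Gaussian vector in that subspace. Its entries have variances at most $1$ with sum $s$, so $\mathbf E\|x\|_1\ge\sqrt{2/\pi}\,s$. On the other hand, $\mathbf E\|Rx\|_1\le\sqrt{6N}\,\sigma\sqrt s$. As $D\le1/\varepsilon$, this forces $\sigma>\varepsilon^{3/2}/4$.

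Thus all but $(k-d_0)+\varepsilon N\le2\varepsilon N$ eigenvalues of $XX^T$ are at least $\varepsilon^3/64$. The right side of (4) is therefore $O(\varepsilon N)$. □

The last lemma turns a bound on second moments into a bound on the $\ell_1$-norm. It is a real analogue of the robustness of tensor product codes [1].

**LEMMA 15 (SPREADING).** *For every centered Gaussian vector $x$ in $L$, there is a set $J$ with $|J|\ge(1-\kappa)m$ such that $Z=Z_J$ satisfies*
$$\mathbf E\|xP_Z\|_F^2\le C\,(\mathbf E\|x\|_1)^2/N .$$

PROOF. Let $\sigma$ be the average standard deviation of an entry, so that $\mathbf E\|x\|_1=\sqrt{2/\pi}\,\sigma N$. Call a position *large* if its standard deviation exceeds $\sigma/\kappa^2$. There are at most $\kappa^2N$ large positions. Delete the rows with more than $\kappa m$ of them and the columns with more than $\kappa n$ of them. This deletes at most $\kappa n$ rows and $\kappa m$ columns.

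Let $J$ be the set of remaining columns. Write the remaining submatrix as $x'=u+w$, where $u$ holds the large positions. Then $\mathbf E\|w\|_F^2\le\sigma^2N/\kappa^4$.

Let $P'$ and $P''$ project onto the restrictions of $U$ and $V$ to the remaining coordinates. Since $x\in L$, we have $(I-P')x'(I-P'')=0$. Since $U$ and $V$ are spread, restriction keeps at least a $24/25$ fraction of the squared norm of each of their vectors. Each column of $u$ has at most $\kappa n$ non-zero entries and each row has at most $\kappa m$. Using spreadness again, $\|P'u\|_F$ and $\|uP''\|_F$ are at most $\|u\|_F/4$. Hence
$$\tfrac12\|u\|_F\le\|(I-P')u(I-P'')\|_F=\|(I-P')w(I-P'')\|_F\le\|w\|_F .$$
So $\|x'\|_F^2\le5\|w\|_F^2$.

For $z\in Z_J$, the vector $xz$ lies in $U$, and its restriction to the remaining rows is $x'z_J$. Summing over an orthonormal basis of $Z_J$ gives $\|xP_Z\|_F^2\le\frac{25}{24}\|x'\|_F^2$. □

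We can now finish the proof. Take $B$ from Lemma 13 and $\Omega$ from Lemma 14. Let $\xi=(v,\beta)$ be a centered Gaussian vector in $\mathcal H$ with covariance $(X^T\Omega^{-1}X+\varepsilon^4I)^{-1}$, and let $x=\Phi_G\xi$. The covariance of $R_0x=X\xi$ is at most $\Omega$. Therefore
$$\mathbf E\|Rx\|_1\le\sum_r\rho_r\sqrt{\omega_r}\le\varepsilon\sum_r\rho_r+|H|=O(\varepsilon N).\tag{5}$$

Take $Z$ from Lemma 15. By Lemmas 11 and 13, both $|f(X)-\bar f|$ and $|g(X)-\bar g|$ are $O(\varepsilon N)$. Thus $\bar g=O(N)$, and the denominator in Lemma 12 is $O(N)$. It follows that $\bar f\ge cN$, and hence $f(X)\ge cN/2$ for small $\varepsilon$. Since $xP_Z=G\beta P_Z/\sqrt n$,
$$\mathbf E\|xP_Z\|_F^2\ge\tfrac14\,\mathbf E\|\beta P_Z\|_F^2=\tfrac14f(X).$$
By Lemma 15, $\mathbf E\|x\|_1$ is at least a constant times $N$. Together with (5), this shows that $D$ is at least a constant times $1/\varepsilon$. □

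**REMARK 16.** The norm $\|Ax\|_1$ is the support function of the zonotope generated by the rows of $A$. So Theorem 9 says that every centered zonotope in $\mathbb R^d$ is within a factor $O((d/t)\log^3(2d/t))$ of one with $d+t$ generators. In the range of Theorem 10, a factor $c\,d/t$ is necessary even if the generators may be chosen freely.

**THEOREM 17 (DIMENSION VERSUS DISTORTION).** *For $2\le D\le c\,d^{1/250}$,*
$$c\,\frac dD\le k(d,D)-d\le C\,\frac{d\log^3D}D .$$

PROOF. Let $c_1\le1$ be the constant of Theorem 10, and take $c=c_1/4$. Then $t=\lfloor c_1d/(2D)\rfloor$ lies in the range of that theorem, so $k(d,D)>d+t$.

For the upper bound, let $t=\lceil C'd\log^3D/D\rceil$ for a large constant $C'$. If $t\le d$, then Theorem 9(a) gives distortion at most $D$. Otherwise Theorem 2 gives distortion $2$ with $O(d)=O(t)$ rows. □

## 5. L1-REGRESSION

In $\ell_1$-regression we minimize $\|Ax-b\|_1$. Suppose that $A$ is known and each entry of $b$ requires a measurement. Any finite approximation ratio needs at least $\mathrm{rank}(A)$ measurements. Our algorithm uses only slightly more.

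**THEOREM 18.** *Let $A$ be an $n\times d$ matrix of rank $d$, and let $1\le t\le d$. There is an algorithm that reads at most $d+t$ entries of $b$, chosen from $A$ alone, and uses $(\mathrm{nnz}(A)+\mathrm{poly}(d))\,\mathrm{polylog}(n)$ operations plus one $\ell_1$-regression with at most $d+t$ rows. For each fixed $b$, it returns an $O((d/t)\log^4d)$-approximation with probability at least $95/100$.*

PROOF. Let $R$ be the selection of Theorem 9(b), and let $\hat x$ minimize $\|R(Ax-b)\|_1$. Let $x^*$ be optimal for the full problem. The rows of $R$ are a subset of the rows of the matrix $R_1$ in Theorem 3. By Markov's inequality, with probability at least $99/100$,
$$\|R(Ax^*-b)\|_1\le100\|Ax^*-b\|_1 .$$
If the embedding also succeeds, then for some $D=O((d/t)\log^4d)$,
$$\|A(\hat x-x^*)\|_1\le D\|RA(\hat x-x^*)\|_1\le2D\|R(Ax^*-b)\|_1 .$$
The triangle inequality finishes the proof. □

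## 6. L1-NORM BEST FIT HYPERPLANE PROBLEM

View the rows of $A$ as points in $\mathbb R^d$. The sum of their $\ell_1$-distances to the hyperplane through the origin with normal $w$ is $\|Aw\|_1/\|w\|_\infty$ [18]. Call a weighted point set a *$D$-summary* of $A$ if, for every such hyperplane, its cost is between $1/D$ times and $1$ times the cost of $A$. A best fit hyperplane for the summary is then a $D$-approximation for $A$, under any constraints on $w$.

**THEOREM 19.** *Let $2\le D\le c\,d^{1/250}$. Every finite point set spanning $\mathbb R^d$ has a $D$-summary consisting of $d+O(d\log^3D/D)$ of its own points. For some such point sets, every $D$-summary has at least $d+c\,d/D$ points, even if arbitrary points are allowed.*

PROOF. Weights can be absorbed by scaling points. A matrix $A'$ is then a $D$-summary exactly when
$$\|Aw\|_1/D\le\|A'w\|_1\le\|Aw\|_1\qquad\text{for all }w,$$
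that is, when $Aw\mapsto A'w$ is a suitably scaled embedding of distortion $D$. The claim follows from Theorem 17, whose upper bound is attained by selections. □
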